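# Limits of stability-guided neighbor embeddings on discrete tori

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor embedding (NE) algorithms such as t-SNE and UMAP return different pictures from different random starts. The NESS method of Ma, Li, Hu and Yu turns this variability into a selection rule, which favors embeddings whose $K$-nearest-neighbor graphs agree across runs. We ask how far any choice of algorithm can push such a rule. We study products of $d$ discrete circles, and random planar embeddings whose law respects the symmetries of the data. These include the output of exact t-SNE under random initialization, and of every distance-based algorithm run on shuffled inputs.

Let $d\ge3$, and let the number of points per circle exceed a fixed polynomial in $K$. We prove that an embedding reproducing a fraction $1-\delta$ of its neighbors between runs recovers at most a fraction $O_d(\delta+K^{2/d-1})$ of the true neighbors. For large $K$, $\delta\ge 8/K$ and sufficiently fine tori, this order is attained. Near-perfect stability therefore forces neighbor recovery to vanish as $K$ grows, although a constant fraction is recoverable. A similar upper bound holds for the NESS score itself.

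When the circles have equal radii and a sufficiently large prime number of points, stability is bounded away from one for every $d\ge3$. For even $K$, the largest possible expected NESS score from $N$ runs then has order $1/d+1/N$.

## 1 Introduction

NE algorithms [1, 2] are widely used to display continuous variation in single-cell data. Their output depends on hyperparameters and on the initialization, and ground truth is rarely available to choose among the resulting pictures. Building on the stability principle of veridical data science [3], Ma, Li, Hu and Yu [4] proposed NESS. It reruns an NE algorithm from random starts, scores the agreement of the resulting neighbor graphs, and uses the score to select hyperparameters and algorithms. Their theory concerns t-SNE on a discrete circle. They note that NESS presupposes a low intrinsic dimension, and leave open how to decide when it is suitable.

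Several lines of work bear on this question. Geometric arguments limit how well a low-dimensional picture can preserve neighborhoods [5, 6], and recent analyses identify obstructions specific to the t-SNE objective [7, 8]. These results concern a single embedding and do not compare independent runs. Agreement between runs has been studied empirically for UMAP [9] and for stress-based embeddings, including those of hypercubic lattices [10]. Symmetries have been used to construct many critical points of t-SNE [11]. The closest conceptual precedent is due to Ben-David, von Luxburg and Pál [12], who showed that symmetry makes clustering unstable and that stability need not identify the right clustering. None of these works bounds the stability that a planar embedding can attain, or the cost of attaining it.

Here we determine both, up to constant factors, on the $d$-dimensional version of the model in [4]. The bounds do not depend on a loss function, an optimizer or a running time. First, for $d\ge3$ we find the trade-off between stability and neighbor recovery. Second, when all $d$ directions are equivalent, we find the largest attainable stability without assuming anything about accuracy.

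## 2 Results

**Overview.** The data are a product of $d$ circles, each with $m$ equally spaced points. Tori are the only closed connected manifolds that can be approximated by finite homogeneous metric spaces [13], so they are the natural extension of the discrete circle.

We use three metrics (Methods). *Stability* is the expected fraction of embedded neighbors shared by two independent runs. *Concordance* is the expected fraction of true neighbors recovered. The *NESS score* is the quantile-based statistic of [4].

**Stability and concordance are compatible in dimensions one and two.** For $d=1$ and even $K$, the regular polygon makes all three metrics equal to one. For $d=2$ and large $m$, cutting the torus open at a random place gives stability and concordance $1-O(K^{-1/2})$.

**From dimension three on, concordance must be paid for with instability.** If stability exceeds an absolute constant below one, then the true neighbors that are recovered most reliably all lie along a single two-dimensional plane. Such a plane contains only $O_d(K^{2/d})$ of the $K$ true neighbors. The best concordance at stability $1-\delta$ has order $\delta+K^{2/d-1}$ (Theorem 1).

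This is stronger than the statement that a planar picture must lose some neighbors. A randomly shifted partition into small cubes recovers a fraction of them that is independent of $K$. Demanding near-perfect stability loses that fraction as well.

**The NESS score can favor the less faithful embedding.** Drawing each two-dimensional layer of the torus separately gives an expected NESS score tending to one as $m\to\infty$. Its concordance is only of order $K^{2/d-1}$. In contrast, for large $K$ and $N$, every invariant embedding with constant concordance has an expected score bounded away from one (Theorem 2). Maximizing the score therefore prefers the layers to the cubes.

**With equal radii, stability has a ceiling of order $1/d$.** A reproducible choice of plane is impossible when all $d$ directions are equivalent. For large prime $m$, stability is then bounded away from one for every $d\ge3$, and is $O(1/d)$ uniformly in $K$ (Theorem 3). Displaying one randomly chosen circular coordinate attains $1/d$.

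With the default $N=30$ runs of [4], the expected NESS score stays below $0.14$ once $d$ exceeds an absolute constant. The automated workflow of [4] uses $0.9$ as its target.

## 3 Discussion

These results make the low-dimensionality assumption behind NESS precise on homogeneous data. A low score need not indicate poor tuning, because the geometry may rule out a high one. A score near one may mean that the algorithm consistently discards all but two directions. Stability should therefore be read together with a measure of concordance, as in the benchmark checks of [4].

The analysis has three limitations. First, it needs symmetry. On a fixed generic dataset a deterministic algorithm is perfectly stable, and we prove nothing about restarts on a fixed independent sample. Second, the constants are not optimized, and we claim no useful numerical bound at $d=3$, $K=50$ and $N=30$. Third, the constructions show that the bounds cannot be improved over all algorithms. We do not claim that t-SNE or UMAP attains them.

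## 4 Methods

Throughout, $c$ and $C$ denote positive absolute constants, and $c_d$ and $C_d$ depend only on $d$. Their values may change between occurrences.

### 4.1 Data Model and Invariant Embeddings

Let $\Gamma=\mathbb Z_m^d$ and $n=m^d$. Given radii $a_1,\dots,a_d\in[1,2]$, the data are
$$X_x=\big(a_1e^{2\pi i x_1/m},\dots,a_de^{2\pi i x_d/m}\big),\qquad x\in\Gamma .$$
The torus is *balanced* if all radii are equal.

Let $Q_L$ be the image in $\Gamma$ of the integer vectors with $\|v\|_\infty\le L$. Let $B$ consist of the $K$ nonzero displacements $v$ with the smallest $\|X_v-X_0\|$, with ties resolved arbitrarily. Data distances are comparable to lattice distances divided by $m$, so
$$Q_{c_dK^{1/d}}\setminus\{0\}\subset B\subset Q_R,\qquad R=C_dK^{1/d}. \tag{1}$$

For an embedding $y:\Gamma\to\mathbb R^2$, let $\mathcal N(x)$ index the $K$ embedded points nearest to $y(x)$, excluding $x$. We assume that the $K$th and $(K+1)$th distances differ. Any ties are removed by a small independent jitter.

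A random embedding is *invariant* if the law of its neighbor graph is unchanged by translations of $\Gamma$. It is *fully invariant* if this law is also unchanged by permutations and sign changes of the coordinates. The following all produce invariant embeddings, and fully invariant ones on a balanced torus:

- Exact t-SNE from independent, identically distributed initial positions, with any perplexity, exaggeration and number of iterations. Its updates commute with relabeling.
- Any algorithm that sees only the pairwise distances, with the points shuffled uniformly before each run. Orderings that differ by a symmetry give the same input matrix.
- Either of these, applied to a copy of the data with fresh independent isotropic Gaussian noise in each run.

### 4.2 Evaluation Metrics

For an invariant embedding, $f(v)=\mathbb P\{x+v\in\mathcal N(x)\}$ does not depend on $x$, and $\sum_v f(v)=K$. With $\mathcal N'$ denoting an independent run, define
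$$\mathrm{Stab}=\frac{\mathbb E|\mathcal N(x)\cap\mathcal N'(x)|}{K}=\frac1K\sum_v f(v)^2,\qquad \mathrm{Conc}=\frac1K\sum_{v\in B}f(v).$$

The NESS score [4] uses $N$ independent runs. Let $h(x,x')$ be the fraction of runs in which $x'\in\mathcal N(x)$, and put $\tilde h(x,x')=\max\{h(x,x'),h(x',x)\}$. The local score $\Lambda_x$ is the $0.75$-quantile of the nonzero entries of $\tilde h(x,\cdot)$. The global score is $\mathrm{GS}=n^{-1}\sum_x\Lambda_x$.

We use two properties of this quantile, valid both for the inverse distribution function and for the default linear interpolation in R. At least a quarter of the entries are at least $\Lambda_x$. If more than half of the entries are at least $t$, then $\Lambda_x\ge t$.

### 4.3 Theoretical Limits of Stability

**Theorem 1 (stability and concordance).** *Let $d\ge3$.*

*(a) If $m\ge C_dK^C$, every invariant embedding satisfies*
$$\mathrm{Conc}\le C(1-\mathrm{Stab})+C_dK^{2/d-1}.$$
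*When $\mathrm{Stab}\ge1-c$, the coefficient of $1-\mathrm{Stab}$ can be taken to be $2$.*

*(b) If $K\ge C_d$, $8/K\le\delta\le1$ and $m$ is sufficiently large in terms of $K$ and $d$, some invariant embedding has*
$$\mathrm{Stab}\ge1-\delta,\qquad \mathrm{Conc}\ge c_d\big(\delta+K^{2/d-1}\big).$$

**Theorem 2 (NESS score and concordance).** *Let $d\ge3$ and $m\ge C_dK^C$. Every invariant embedding satisfies*
$$\mathrm{Conc}\le C\big(1-\mathbb E\,\mathrm{GS}+1/N\big)+C_dK^{-(d-2)/(4d)}.$$

**Theorem 3 (stability ceiling).** *Consider fully invariant embeddings of a balanced torus with $m$ prime.*

*(a) If $d\ge3$ and $m\ge C_dK^C$, then $\mathrm{Stab}\le1-c$. If also $N\ge C$, then $\mathbb E\,\mathrm{GS}\le1-c$.*

*(b) If $m\ge e^{CdK}$, then*
$$\mathrm{Stab}\le \frac Cd,\qquad \mathbb E\,\mathrm{GS}\le \frac Cd+\frac4N .$$

*(c) If $K$ is even and $m>K+2$, some fully invariant embedding has $\mathrm{Stab}=1/d$ and $\mathbb E\,\mathrm{GS}\ge c(1/d+1/N)$.*

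*Proof.* See the Supplemental Notes.

The lower bounds on $m$ hold when $K$ is fixed and the sample size grows. Primality cannot simply be dropped from Theorem 3. If $j$ divides $m$ and $K=j^d-1$, drawing each coset of $(m/j)\Gamma$ as a separate cluster is perfectly stable.

# Supplemental Notes

## A Proofs of Theorems 1–3

The argument has the following outline. High stability produces a set $S$ of at least $cK$ displacements, each of which is an edge in almost every run. Planar separators limit the number of $j$-fold sums from $S$ to $O(j^2K)$. Three independent directions in $S$ would produce at least $cj^3K$ such sums. Hence $S$ retains at most two directions. The $1/d$ ceiling needs a separate inequality for the differences of a finite set.

Comparing growth with boundary size along paths follows Coulhon and Saloff-Coste [15]. Benjamini and Schramm [16] proved a related obstruction to packing lattices in lower dimensions. The triangulation step in Lemma 6 is the method of Matolcsi and Ruzsa [17].

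### A.1 Technical preparations and additional notation

Put $f^*(v)=\max\{f(v),f(-v)\}$ for $v\ne0$, and $f^*(0)=1$. Define
$$S_\eta=\{v:f^*(v)\ge1-\eta\}.$$
This set is symmetric and contains $0$. We write $jS$ for the $j$-fold sumset $S+\dots+S$.

A small perturbation of an embedding preserves its neighbor graph, so we may assume general position. We use two published results.

*Circle separators* [14]. Suppose no point of the plane is interior to more than $k$ of $t$ given closed discs. Then some circle meets at most $C\sqrt{kt}$ of the discs, with at most $3t/4$ discs entirely inside it and at most $3t/4$ entirely outside it.

*Shallow cuttings* [18, 19]. Given $n$ nonvertical planes in general position in $\mathbb R^3$ and $1\le k\le n$, there are at most $Cn/k$ vertical prisms, unbounded below, that cover every point having at most $k$ planes below it. Each prism meets at most $Ck$ planes.

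**Lemma 4.** *For every embedding and $0<\varepsilon<1$, one can delete at most $\varepsilon n$ points and partition the rest into blocks of size at most $CK/\varepsilon^2$, with no neighbor edge between different blocks.*

*Proof.* Draw the closed disc centered at each $y(x)$ through its $K$th neighbor. Its interior contains at most $K-1$ other embedded points.

Suppose $z$ is interior to several discs, and group their centers into six $60^\circ$ sectors at $z$. In each sector, the disc with the farthest center contains all the other centers in its interior. Thus $z$ is interior to at most $6K$ discs.

Split each family of more than $V$ discs by a separating circle, delete the discs that it meets, and recurse. The discs of adjacent points intersect, so no edge joins the two sides.

At a split of $t$ discs, charge $C\sqrt{K/t}$ to each member. The successive families containing a given point shrink by a factor of at least $4/3$, so its total charge is at most $C\sqrt{K/V}$. Taking $V=CK/\varepsilon^2$ proves the lemma. ∎

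**Lemma 5.** *Let $0<\lambda\le1$. Suppose every element of $W\subset\Gamma$ is a sum $v_1+\dots+v_j$ with $\sum_i(1-f^*(v_i))\le1-\lambda$. Then $|W|\le Cj^2K/\lambda^3$. In particular,*
$$|jS_\eta|\le Cj^2K\qquad\text{whenever } j\eta\le\tfrac12. \tag{2}$$

*Proof.* Apply Lemma 4 to the random embedding with $\varepsilon=\lambda/(2j+2)$. Choose $x\in\Gamma$ uniformly and independently. For $w=v_1+\dots+v_j\in W$, follow these steps from $x$ to $x+w$.

With probability at least $\lambda$, every nonzero step is an edge in at least one direction. Each of the $j+1$ visited points is uniform, so the probability of visiting a deleted point is at most $\lambda/2$. Hence $x$ and $x+w$ share a block with probability at least $\lambda/2$.

Summing over $w$ gives $\lambda|W|/2\le CK/\varepsilon^2$. ∎

**Lemma 6.** *Let $S=-S\subset\Gamma$ contain $0$ and three vectors of $Q_r$, $r\ge1$, whose representatives in $[-r,r]^d$ are linearly independent. If $M\ge4$ and $m>2Mr(2M)^{\log_2|S|}$, then*
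$$|(2M+1)S|\ge\frac18\binom{M-1}{3}|S|.$$

*Proof.* We first show that a finite set $A\subset\mathbb R^d$ of affine dimension at least three satisfies
$$|MA|\ge(|A|-3)\binom{M-1}{3}\ge\frac{|A|}{4}\binom{M-1}{3}. \tag{3}$$
A generic projection reduces this to a set that affinely spans $\mathbb R^3$.

Such a set contains the vertices of $|A|-3$ tetrahedra with disjoint interiors. This is clear for $|A|=4$. For $|A|\ge5$, remove a vertex $p$ of the convex hull whose removal preserves the affine dimension. The point $p$ lies strictly beyond a facet of the remaining hull. Joining it to three affinely independent points of $A$ in that facet adds a tetrahedron, and induction applies.

For each tetrahedron, consider the combinations of its vertices with positive integer coefficients summing to $M$. These are $\binom{M-1}{3}$ distinct points in the interior of its $M$-fold dilate. The dilates have disjoint interiors, which proves (3).

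Now put $\varphi(L)=\max_{s\in S}|S\cap(s+Q_L)|$. Since $1\le\varphi\le|S|$, there is $L=r(2M)^i$ with $0\le i\le\log_2|S|$ such that
$$\varphi(2ML)\le2\varphi(L).$$
Choose $s_0$ attaining $\varphi(L)$. Let $A$ be the union of $(S-s_0)\cap Q_L$ and the three given vectors. Then $0\in A\subset2S\cap Q_L$ and $|A|\ge\varphi(L)$. Because $2ML<m$, the sums in $MA$ can be computed in $\mathbb Z^d$, so (3) applies.

Take a maximal subset $S'\subset S$ whose distinct elements have differences outside $Q_{2ML}$. Maximality gives
$$|S'|\ge \frac{|S|}{\varphi(2ML)}\ge\frac{|S|}{2|A|}.$$
The sets $s+MA$ for $s\in S'$ are disjoint subsets of $(2M+1)S$. Applying (3) to each finishes the proof. ∎

**Proposition 7.** *There is an absolute constant $\eta_0\in(0,1/4)$ with the following property. Suppose $m\ge C_dK^C$, $0<\eta\le\eta_0$ and $|S_\eta|\ge K/16$. Then:*

*(i) The integer representatives of $2S_\eta\cap Q_{2R}$ span at most two dimensions.*

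*(ii) For $2\eta\le\lambda\le1$, at most $C_d\lambda^{-3}K^{2/d}$ vectors $v\in B$ have $f(v)\ge\lambda$.*

*(iii) If $m$ is prime, $S_\eta$ spans at most two dimensions over $\mathbb F_m$.*

*Proof.* Let $M$ be a large absolute constant, and set $\eta_0=1/(8M+4)$. By (2), $|2S_\eta|\le CK$, so the condition on $m$ allows Lemma 6 to be applied to $2S_\eta$ with $r=2R$. If (i) failed, that lemma and (2) would give
$$\frac{K}{128}\binom{M-1}{3}\le|(4M+2)S_\eta|\le C(4M+2)^2K.$$
This is false for large $M$.

If (iii) failed, a linear automorphism of $\mathbb F_m^d$ would send three elements of $S_\eta$ to standard basis vectors. It preserves the sizes of sumsets, so Lemma 6 with $r=1$ gives the same contradiction.

For (ii), put $W=\{v\in B:f(v)\ge\lambda\}$. Lemma 5, with two steps and parameter $\lambda/2$, gives
$$|W+S_\eta|\le CK/\lambda^3.$$
If $v+s=v'+s'$ are two representations of one element of this sumset, then $v-v'\in2S_\eta\cap Q_{2R}$.

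A two-dimensional subspace projects injectively onto some pair of coordinates. By (i), each element therefore has at most $(4R+1)^2$ representations. Thus
$$|W|\,|S_\eta|\le C(4R+1)^2K/\lambda^3,$$
and (ii) follows from (1). ∎

**Lemma 8.** *Let $0<\eta<1$ and $\gamma=1-\mathbb E\,\mathrm{GS}$. If either $1-\mathrm{Stab}\le\eta/2$ or $\eta=4\gamma+128/N$, then $|S_\eta\setminus\{0\}|\ge K/16$.*

*Proof.* We have
$$\sum_v f(v)(1-f(v))=K(1-\mathrm{Stab}). \tag{4}$$
In the first case, (4) gives $\sum_{v\notin S_\eta}f(v)\le K/2$. Since $f\le1$ and $f(0)=0$, the claim follows.

In the second case, invariance gives $\mathbb E\Lambda_0=1-\gamma$. By Markov's inequality, $\Lambda_0\ge1-2\gamma$ with probability at least $1/2$. The row $\tilde h(0,\cdot)$ always has at least $K$ nonzero entries. Therefore
$$\sum_{v\ne0}\mathbb P\{\tilde h(0,v)\ge1-2\gamma\}\ge K/8. \tag{5}$$

For $p<1-\eta$ we have $1-2\gamma-p\ge(1-p)/2$, so Chebyshev's inequality gives
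$$\mathbb P\{\mathrm{Bin}(N,p)\ge(1-2\gamma)N\}\le\frac{4p}{N(1-p)}\le\frac p{32}.$$
Apply this with $p=f(v)$ and $p=f(-v)$. The terms of (5) outside $S_\eta$ sum to at most $K/16$, which proves the claim. ∎

For a finite set $F$, let $r_F(v)$ count the pairs $(x,x')\in F^2$ with $x'-x=v$. Let $g$ be a uniformly random signed permutation of the coordinates, and put $\bar r_F(v)=\mathbb E_g\,r_F(gv)$.

**Lemma 9.** *Every finite set $F\subset\mathbb R^d$ satisfies*
$$\sum_{v\ne0}\bar r_F(v)^2\le\frac{1152\,|F|^3}{d}.$$

*Proof.* Let $\nu(a,t)$ count the points of $F$ at distance at most $t$ from $a$. For distinct $a,b\in F$ and $v\neq0$, define
$$\omega(a,b)=\nu(a,\|a-b\|)^{-1/2},\qquad \Omega=\sum_{a\ne b}\omega(a,b),\qquad w(v)=\sum_{a\ne b}\omega(a,b)\cos^2\angle(v,b-a).$$
Ordering the points by their distance from each $a$ gives $\Omega\le2|F|^{3/2}$. Averaging over signed permutations gives $\mathbb E_g\,w(gv)=\Omega/d$.

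Fix $x,x'\in F$ with $x'-x=v\ne0$. Choose $\tau\ge1$ maximizing $\nu(x,\tau\|v\|)^{1/2}/\tau^2$, and write $\nu_*=\nu(x,\tau\|v\|)$. Maximality implies
$$\nu(x,3\tau\|v\|)\le81\nu_*,\qquad \frac{\sqrt{\nu_*}}{\tau^2}\ge\frac1{\omega(x,x')}.$$

Take any $z\in F$ with $\|z-x\|\le\tau\|v\|$. Since $\langle z-x,v\rangle-\langle z-x',v\rangle=\|v\|^2$, some $a\in\{x,x'\}$ satisfies $|\langle z-a,v\rangle|\ge\|v\|^2/2$. In particular $z\neq a$.

We have $\|z-a\|\le(\tau+1)\|v\|$. Hence the ball about $a$ through $z$ lies in the ball about $x$ of radius $3\tau\|v\|$, and
$$\cos^2\angle(v,z-a)\ge\frac1{16\tau^2},\qquad \omega(a,z)\ge\frac1{9\sqrt{\nu_*}}.$$
Summing over the $\nu_*$ choices of $z$, these pairs $(a,z)$ contribute at least $1/(144\,\omega(x,x'))$ to $w(v)$.

For fixed $v$, an ordered pair $(a,z)$ is used by at most two representations $(x,x')$, since $a$ must be $x$ or $x'$. Thus
$$\sum_{x'-x=v}\frac1{\omega(x,x')}\le288\,w(v).$$
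Cauchy–Schwarz gives $r_F(v)^2\le288\,w(v)\sum_{x'-x=v}\omega(x,x')$. Consequently, reading $0/0$ as $0$,
$$\sum_{v\ne0}\frac{r_F(v)^2}{w(v)}\le288\,\Omega.$$
A second application of Cauchy–Schwarz yields
$$\sum_{v\ne0}\bar r_F(v)^2\le\sum_{v\ne0}\mathbb E_g\!\left[\frac{r_F(gv)^2}{w(gv)}\right]\mathbb E_g\,w(gv)\le\frac{288\,\Omega^2}{d}\le\frac{1152|F|^3}{d}.\qquad∎$$

### A.2 Main proof argument

**Proof of Theorem 1(a).** Put $\delta=1-\mathrm{Stab}$. If $\delta>\eta_0/2$, the bound is trivial with $C=2/\eta_0$.

Otherwise, Lemma 8 and Proposition 7(ii) apply with $\eta=\eta_0$ and $\lambda=1/2$. At most $C_dK^{2/d}$ vectors in $B$ have $f(v)\ge1/2$. Every other vector in $B$ satisfies $f(v)\le2f(v)(1-f(v))$. By (4),
$$\mathrm{Conc}\le2\delta+C_dK^{2/d-1}.\qquad∎$$

**Proof of Theorem 2.** Put $\eta=4(1-\mathbb E\,\mathrm{GS})+128/N$. The claim is trivial if $\eta>\eta_0$. Otherwise, Lemma 8 and Proposition 7(ii) give
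$$\mathrm{Conc}\le\lambda+C_d\lambda^{-3}K^{2/d-1},\qquad 2\eta\le\lambda\le1.$$
Take $\lambda=\max\{2\eta,\,K^{-(d-2)/(4d)}\}$. ∎

**Proof of Theorem 3(a).** Full invariance makes $S_\eta$ closed under signed permutations. Suppose it contains a vector $v$ with $v_i\ne0$. Subtracting the reflection of $v$ in coordinate $i$ shows that its span contains $2v_ie_i$. Since $m$ is an odd prime, permuting coordinates shows that $S_\eta$ spans $\mathbb F_m^d$.

By Proposition 7(iii), the conclusion of Lemma 8 cannot hold for any $\eta\le\eta_0$. Hence
$$1-\mathrm{Stab}>\eta_0/2,\qquad 4(1-\mathbb E\,\mathrm{GS})+128/N>\eta_0.$$
Both assertions follow, the second for $N\ge256/\eta_0$. ∎

**Proof of Theorem 3(b).** Associate to each embedded point the plane given by the graph of
$$z\mapsto\|y(x)\|^2-2\langle y(x),z\rangle.$$
Above any $z\in\mathbb R^2$, these planes are ordered by the distances $\|z-y(x)\|$.

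Take a shallow cutting with $k=K+1$, and let $F_j\subset\Gamma$ index the planes meeting its $j$th prism. There are at most $Cn/K$ such sets, each of size at most $CK$. Every set $\{x\}\cup\mathcal N(x)$ lies in one of them: take the prism containing a point over $y(x)$ just above the lowest $K+1$ planes.

Thus $f(v)\le n^{-1}\mathbb E\sum_jr_{F_j}(v)$ for $v\ne0$. Averaging over $g$ and using full invariance gives
$$f(v)\le\frac1n\,\mathbb E\sum_j\bar r_{F_j}(v). \tag{6}$$

To apply Lemma 9 modulo $m$, we use the standard dilation argument [20]. If $F\subset\mathbb F_m^d$ and $m>5^{d|F|}$, the pigeonhole principle gives $t\ne0$ such that all coordinates of $\{tx:x\in F\}$ have representatives of absolute value less than $m/5$. Differences in this dilated set can be computed in $\mathbb Z^d$. Multiplication by $t$ is a bijection that commutes with signed permutations, so Lemma 9 holds for $F$.

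This applies to every $F_j$ when $m\ge e^{CdK}$. Minkowski's inequality in (6) now gives
$$\|f\|_2\le\frac1n\cdot\frac{Cn}{K}\cdot\frac{CK^{3/2}}{\sqrt d}\le C\sqrt{K/d}.$$
Therefore $\mathrm{Stab}\le C/d$.

For the NESS score, let $T$ count the nonzero entries of $\tilde h(x,\cdot)$, and put $\sigma=K^{-1}\sum_{x'}\tilde h(x,x')^2$. The entries sum to at least $K$, so Cauchy–Schwarz gives $T\ge K/\sigma$. The quantile property gives $K\sigma\ge T\Lambda_x^2/4$. Together these imply $\Lambda_x\le2\sigma$.

Finally, $\mathbb E\,h(x,x+v)^2\le f(v)^2+f(v)/N$, and $\tilde h(x,x')^2\le h(x,x')^2+h(x',x)^2$. Hence $\mathbb E\sigma\le2\,\mathrm{Stab}+2/N$, and
$$\mathbb E\,\mathrm{GS}\le4\,\mathrm{Stab}+4/N.\qquad∎$$

### A.3 Matching constructions

**Proof of Theorem 1(b).** In both constructions below, first apply a uniform translation and independent random coordinate reflections. Then identify $\Gamma$ with $\{0,\dots,m-1\}^d$. The resulting embeddings are invariant under translations and reflections, which generate all symmetries of the data when the radii are distinct and $m$ is large.

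*Layers.* For each value of $(x_3,\dots,x_d)$, draw a separate grid with coordinates $(x_1,2^{1/4}x_2)$. Place the grids far apart and add a small jitter.

Since $\sqrt2$ is irrational, two grid displacements have equal length only if they differ by coordinate signs. Each tie therefore involves at most four displacements. At distance more than $C\sqrt K$ from the boundary, $\mathcal N(x)-x$ contains a fixed set of at least $K-3$ vectors and lies in a fixed set of at most $K+3$ vectors.

A given point is this far from the boundary with probability $1-O(\sqrt K/m)$. The smaller fixed set contains all nonzero vectors $(v_1,v_2,0,\dots,0)$ with $|v_1|,|v_2|\le c\sqrt K$. By (1), for $K\ge C_d$ and large $m$,
$$\mathrm{Stab}\ge1-4/K,\qquad \mathrm{Conc}\ge c_dK^{2/d-1}.$$

If a point stays far from the boundary in all $N$ runs, more than half of its nonzero frequencies equal one, so its local score is one. Thus the layer embedding also has $\mathbb E\,\mathrm{GS}\to1$ as $m\to\infty$, with $K$ and $N$ fixed.

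*Cubes.* Let $\ell=\lfloor c_dK^{1/d}\rfloor$, with $c_d$ small enough that $\ell^d\le K$ and $Q_\ell\setminus\{0\}\subset B$. Partition the points into cubes of side $\ell$, allowing incomplete cubes at the boundary. Draw the cubes as tiny, well-separated clusters in general position.

Each point has all other members of its cube as embedded neighbors, and these are true neighbors. Therefore
$$\mathrm{Conc}\ge\big(1-O(d\ell/m)\big)\frac{\ell^d-1}{K}\ge c_d$$
for $K\ge C_d$ and large $m$.

*Mixture.* Use the cubes with probability $\delta/4$ and the layers otherwise. Concordance is linear in this mixture, so it is at least $c_d(\delta+K^{2/d-1})$. Since $\delta\ge8/K$,
$$\mathrm{Stab}\ge(1-\delta/4)^2(1-4/K)\ge1-\delta.\qquad∎$$

**Proof of Theorem 3(c).** Choose a coordinate uniformly at random. Draw each of the $m^{d-1}$ circles in that direction as a regular polygon, with the polygons far apart. This embedding is fully invariant. Its function $f$ equals $1/d$ on $dK$ displacements and vanishes elsewhere, so $\mathrm{Stab}=1/d$.

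We always have $\mathrm{GS}\ge1/N$, which suffices when $N<32d$. Suppose $N\ge32d$. By Chebyshev's inequality, a given coordinate is chosen fewer than $N/(2d)$ times with probability at most $1/8$.

By Markov's inequality, with probability at least $3/4$, more than half of the coordinates are chosen at least $N/(2d)$ times. On that event every local score is at least $1/(2d)$. Hence $\mathbb E\,\mathrm{GS}\ge c(1/d+1/N)$. ∎

**Dimensions one and two.** For $d=1$ and even $K$, the data themselves form an embedding with $\mathrm{Stab}=\mathrm{Conc}=\mathrm{GS}=1$.

For $d=2$, cut the torus open at a random place and draw the grid $(a_1x_1,a_2x_2)$ with a small jitter. For fixed $K$ and large $m$, strict inequalities between the lengths of short grid displacements also hold between the corresponding data distances. Away from the cut, $\mathcal N(x)-x$ and $B$ can therefore differ only among the lattice points on one ellipse. There are $O(\sqrt K)$ such points, so $\mathrm{Stab}$ and $\mathrm{Conc}$ are both $1-O(K^{-1/2})$.
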